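# COORDINATE-FREE EXPLICIT METHODS FOR MONOTONE AND FIXED POINT PROBLEMS: ARBITRARY DYNAMICS WITHOUT A COMMON SOLUTION, AND SHARP LIMITS ON STABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many algorithms for a common solution of a monotone inclusion and a fixed point problem alternate an explicit step for the first problem with a step for the second. In this paper we ask what they can do when no common solution exists. We consider, in an infinite-dimensional Hilbert space, all deterministic methods that combine operator values with coefficients depending only on their inner products. For every such step that is quasi-nonexpansive and fixes exactly the zeros, alternation with an affine projection reproduces any compactly supported Lipschitz flow on an invariant set, for a suitable monotone $L$-Lipschitz operator. We also determine how sensitive these methods must be to the starting point. If $N$ evaluations guarantee relative residual $\varepsilon$, where $\varepsilon\le 1/10$ and $N\ge 6/\varepsilon$, then the least worst-case Lipschitz constant of the output is $\exp(\Theta(1/(N\varepsilon^2)))$. For $\kappa$-strongly monotone operators, the least constant attainable with $N$ evaluations is exactly $(1-\kappa^2/L^2)^{N/2}$. As an application, the inertial proximal and contraction method, with constant stepsizes and small inertial terms, can fail to converge when the two solution sets are disjoint but arbitrarily close.

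**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25, 65K15.

**Keywords:** Monotone inclusion, inconsistent common solution problem, proximal and contraction method, nonexpansive operator, stability, lower bound.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $\mathcal A:\mathcal H\to2^{\mathcal H}$ be maximal monotone, and let $f:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz. We write $\Omega$ for the solution set of the inclusion
$$0\in\mathcal A(z)+f(z). \tag{1.1}$$
Given also a mapping $S$ with fixed point set $F(S)$, the common solution problem asks for a point of $\Gamma:=\Omega\cap F(S)$.

For variational inequalities with $f$ inverse strongly monotone and $S$ nonexpansive, Takahashi and Toyoda [16] studied the iteration
$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)S(Tx_n), \tag{1.2}$$
where $T$ is a projected forward step. To handle merely monotone $f$, Nadezhkina and Takahashi [13] replaced $T$ by the extragradient step [11]. Tseng's step [17] and He's contraction step [10] serve the same purpose, and Zhang and Wang [20] used the latter for (1.1).

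More recently, Abuchu, Ugwunnadi and Narain [1] allowed $S$ to be pseudocontractive. With constant stepsizes and $S_\lambda=(I+\lambda(I-S))^{-1}$, their inertial proximal and contraction method is
$$\begin{cases}
\nu_n=(1-\alpha_n)\big(x_n+\theta_n(x_n-x_{n-1})\big),\\
u_n=(I+\mu\mathcal A)^{-1}(\nu_n-\mu f(\nu_n)),\\
d_n=\nu_n-u_n-\mu(f(\nu_n)-f(u_n)),\\
y_n=\nu_n-\gamma\,\dfrac{\langle\nu_n-u_n,d_n\rangle}{\|d_n\|^2}\,d_n,\\
x_{n+1}=(1-\sigma)y_n+\sigma S_\lambda y_n .
\end{cases} \tag{1.3}$$
Their main theorem asserts strong convergence when $\Gamma\ne\emptyset$.

The hypothesis $\Gamma\neq\emptyset$ is hard to check, and an arbitrarily small change of the data can destroy it. For alternating resolvents little is lost. The iteration map is averaged, so bounded orbits converge weakly whether or not a common solution exists [4, 5]. The extragradient and contraction steps, however, are only guaranteed to reduce distances to solutions. This raises two questions. What can the alternation do when $\Gamma=\emptyset$? Can a better explicit step recover the stability of the resolvent?

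Motivated by (1.3), we answer both questions for all *coordinate-free explicit methods* (Definition 2.2). These are the deterministic methods that move along linear combinations of computed values of $f$, with coefficients depending arbitrarily on the inner products of those values. Our examples have $\mathcal A=0$. In an infinite-dimensional space we prove the following.

1. Suppose that the step is quasi-nonexpansive and fixes exactly the zeros of $f$. For a suitable $f$, its alternation with an affine projection, with constant weights, reproduces any prescribed compactly supported Lipschitz flow on an invariant set (Theorem 3.7).

2. No such step is nonexpansive for all $f$. For methods that guarantee $\|f(Tx)\|\le\varepsilon L\operatorname{dist}(x,\Omega)$ with $N$ evaluations, where $\varepsilon\le1/10$ and $N\ge6/\varepsilon$, the best worst-case Lipschitz constant of $T$ is $\exp(\Theta(1/(N\varepsilon^2)))$ (Theorem 3.8).

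3. On $\kappa$-strongly monotone operators, no method of the class with $N$ evaluations has a smaller worst-case Lipschitz constant than $N$ steps of Zarantonello's iteration [19] (Theorem 3.9).

The optimal number of evaluations for residual $\varepsilon$ is of order $1/\varepsilon$ [12, 18]. By the second result, every method of the class that attains this order is exponentially sensitive to its starting point in the worst case. Bounded sensitivity costs order $\varepsilon^{-2}$ evaluations, which is what anchored forward steps need without any correction [7]. Section 4 treats (1.3) itself. Earlier stability results are compared with ours in Remark 4.2.

## 2. Preliminaries

Fix $L>0$. We write $\operatorname{Lip}$ for the least Lipschitz constant, $P_V$ for the orthogonal projection onto a subspace $V$, and $P_r$ for the projection onto the closed ball of radius $r$ about $0$.

**Definition 2.1.** For $0\le\kappa<L$, the class $\mathcal F_\kappa$ consists of all $f:\mathcal H\to\mathcal H$ such that
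$$\langle f(x)-f(y),x-y\rangle\ge\kappa\|x-y\|^2,\qquad \|f(x)-f(y)\|\le L\|x-y\|\qquad(x,y\in\mathcal H).$$
We call $f\in\mathcal F_\kappa$ *strict* if $\operatorname{Lip}(f)<L$ and, on each ball, $f$ is strongly monotone with some modulus larger than $\kappa$.

Both inequalities may be checked locally, as one sees by subdividing the segment $[x,y]$.

**Definition 2.2.** A *coordinate-free explicit method* $T$ on $\mathcal F_\kappa$, or simply a *method*, is a rule of the following kind. Given $x$ and $f$, and having computed $g_1,\dots,g_{n-1}$, it forms
$$q_n=x+\sum_{j<n}a_{nj}g_j . \tag{2.1}$$
It then either evaluates $g_n=f(q_n)$, or stops and returns $T_f(x)=q_n$. The coefficients $a_{nj}$ and the decision to stop are arbitrary functions of the Gram matrix $(\langle g_i,g_j\rangle)_{i,j<n}$. The method must stop for every $x\in\mathcal H$ and $f\in\mathcal F_\kappa$.

In a run with $k$ evaluations, we call $q_1,\dots,q_k$ the *queries* and $g_1,\dots,g_k$ the *answers*. The output is $q_{k+1}$, and we put $b_j=a_{k+1,j}$. We assume that no point is queried twice. This loses nothing, because a repetition can be recognized from the Gram matrix and the stored answer reused.

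No continuity of the coefficients is required. For $\mathcal A=0$, the contraction step in (1.3) is the method
$$q_2=x-\mu g_1,\qquad T_f(x)=x-\gamma\mu\frac{\langle g_1,g_2\rangle}{\|g_2\|^2}\,g_2, \tag{2.2}$$
with $T_f(x)=x$ if $g_1=0$. A method may also be a whole run of an algorithm with inertia, line searches, adaptive stepsizes, Anderson mixing, or anchoring at the starting point.

**Definition 2.3.** The *sensitivity* of a method $T$ on $\mathcal F_\kappa$ is
$$\Lambda_\kappa(T)=\sup\{\operatorname{Lip}(T_f):f\in\mathcal F_\kappa\}\in[0,\infty].$$
A method on $\mathcal F_0$ is said to be:

(a) *Fejér* if, for every $f\in\mathcal F_0$, every zero $p$ of $f$ and every $x$, we have $\|T_f(x)-p\|\le\|x-p\|$, and $T_f(x)\ne x$ unless $f(x)=0$;

(b) *$\varepsilon$-accurate* if $\|f(T_f(x))\|\le\varepsilon L\|x-p\|$ for all such $f$, $p$ and $x$.

For $0<\mu<1/L$ and $0<\gamma<2$, the extragradient step and (2.2) are Fejér [10, 11].

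**Lemma 2.4.** ([4]) *Let $f:\mathcal H\to\mathcal H$ be monotone and continuous. Its zero set is convex. If $\langle f(x),x-p\rangle>0$ whenever $\|x-p\|=1$, then $f$ has a zero within distance $1$ of $p$.*

**Lemma 2.5.** ([12]) *Let $f\in\mathcal F_0$ have a zero $p$, let $0<h\le1/L$, and for $i\ge0$ define*
$$p_i=\frac{z_0+iz_i}{i+1},\qquad \bar z_i=p_i-\frac{i}{i+1}hf(z_i),\qquad z_{i+1}=p_i-hf(\bar z_i). \tag{2.3}$$
*Then $\|f(z_K)\|\le2\|z_0-p\|/(hK)$ for all $K\ge1$.*

The proof is valid in any Hilbert space. Monotonicity at $z_i,z_{i+1}$ and the Lipschitz inequality at $\bar z_i,z_{i+1}$ show that $\frac12i^2h^2\|f(z_i)\|^2+ih\langle f(z_i),z_i-z_0\rangle$ is nonincreasing.

## 3. Main results

We work in the following setting.

**Assumption 3.1.**

(A1) $\mathcal H$ is infinite-dimensional, and $e_1,e_2,\dots$ is an orthonormal sequence in it. We write $x^i=\langle x,e_i\rangle$.

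(A2) $T$ is a method in the sense of Definition 2.2.

(A3) $\tau_0,\tau_1\ge0$, $\tau_2>0$ and $\tau_0+\tau_1+\tau_2=1$.

**Algorithm 3.2.** Given $x_1\in\mathcal H$, compute
$$y_n=T_f(x_n),\qquad x_{n+1}=\mathcal M(x_n):=\tau_0x_n+\tau_1y_n+\tau_2Sy_n .$$

The choice $\tau_1=0$ is the pattern of (1.2), and $\tau_0=0$ is that of (1.3).

The idea of the proofs is as follows. If the answers in a run are linearly independent, they can be tilted separately into new directions without changing their Gram matrix. The method then uses the same coefficients, however irregular its rule may be. The first two lemmas produce such a run and allow its tilted copies to be placed in one monotone operator.

**Lemma 3.3.** *Let $T$ be a method on $\mathcal F_\kappa$, let $f_0\in\mathcal F_\kappa$ be strict, let $E_0$ be a finite-dimensional subspace, and let $\eta>0$. There is a strict $f_*\in\mathcal F_\kappa$ such that:*

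(i) *$f_*-f_0$ has bounded support, takes values in $E_0^\perp$, and has supremum norm and Lipschitz constant at most $\eta$;*

(ii) *the answers in the run of $T$ on $f_*$ from $0$ are linearly independent.*

*Proof.* Suppose that $f_{n-1}$ is strict and that the first $n-1$ answers in its run are independent. If the method now stops, take $f_*=f_{n-1}$. Otherwise let $q_n$ be the next query. Choose a unit vector $u$ orthogonal to $E_0$, to $g_1,\dots,g_{n-1}$ and to $f_{n-1}(q_n)$, and put
$$f_n(x)=f_{n-1}(x)+t\,(r-\|x-q_n\|)_+\,u .$$
Here $r\in(0,1]$ is smaller than the distance from $q_n$ to each earlier query, and $t\in(0,2^{-n}\eta]$ is small enough for $f_n$ to be strict. The earlier answers are unchanged, and the new answer is independent of them.

If this construction never ended, the uniform limit of the $f_n$ would be a member of $\mathcal F_\kappa$ on which $T$ does not stop. □

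The next lemma holds in every dimension.

**Lemma 3.4.** *Let $f_*\in\mathcal F_\kappa$ be strict, let $q_1,\dots,q_k$ be distinct, and let $r>0$ and $L_1<L$. There is $\rho>0$ with the following property. Suppose that $h_1,\dots,h_k\in\mathcal F_\kappa$ are $L_1$-Lipschitz and vanish at $0$. Then some $f\in\mathcal F_\kappa$ equals $f_*$ outside the balls $B(q_i,r)$ and satisfies*
$$f(q_i+x)=f_*(q_i)+h_i(x)\qquad(\|x\|\le\rho,\ 1\le i\le k). \tag{3.1}$$

*Proof.* Decrease $r$ so that the balls $B(q_i,2r)$ are disjoint. Choose $\eta>0$ such that $L_1+3\eta\le L$, $\operatorname{Lip}(f_*)\le L-\eta$, and $f_*$ is $(\kappa+\eta)$-strongly monotone on these balls. Define $\rho$ by $\log(r/(3\rho))=2L/\eta$, and put
$$\tilde h_i=h_i+2\eta(I-P_\rho).$$
This map belongs to $\mathcal F_\kappa$ and is $(L-\eta)$-Lipschitz. On $\{\|x\|>2\rho\}$ the projection $P_\rho$ is locally $\frac12$-Lipschitz, so $\tilde h_i$ is locally $(\kappa+\eta)$-strongly monotone there.

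Let $\chi(t)$ equal $0$ for $t\le3\rho$, equal $1$ for $t\ge r$, and be affine in $\log t$ in between. For $\|x\|<2r$ set
$$f(q_i+x)=\chi(\|x\|)f_*(q_i+x)+(1-\chi(\|x\|))\big(f_*(q_i)+\tilde h_i(x)\big),$$
and set $f=f_*$ elsewhere. Then (3.1) holds.

Let $0<\|x\|\le\|x'\|<2r$. The increment $f(q_i+x')-f(q_i+x)$ is a convex combination of the increments of $f_*$ and $\tilde h_i$, plus the term
$$\big(\chi(\|x'\|)-\chi(\|x\|)\big)\big(f_*(q_i+x)-f_*(q_i)-\tilde h_i(x)\big).$$
The norm of this term is at most
$$\frac{\eta}{2L}\log\frac{\|x'\|}{\|x\|}\cdot2L\|x\|\le\eta\|x'-x\|.$$
Hence the inequalities of Definition 2.1 hold locally where $\|x\|>2\rho$. They also hold where $\|x\|<3\rho$, since $\chi=0$ there. Thus $f\in\mathcal F_\kappa$. □

We next encode a flow in a map close to a small rotation. Regard $V=\mathbb C^{d+1}$ as a real Hilbert space, and define the embedding
$$\iota:\mathbb R^d\to V,\qquad \iota(y)=\frac{(1,y)}{\|(1,y)\|}.$$

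**Lemma 3.5.** *Let $G$ be a compactly supported Lipschitz vector field on $\mathbb R^d$, with flow $\varphi_t$. For a large integer $K$, put $\omega=2\pi/K$ and $m=K^3$. There is a positively homogeneous bijection $\Psi:V\to V$ such that*
$$\|\Psi z\|=\|z\|,\qquad \operatorname{Lip}(\Psi-e^{\mathrm i\omega}I)=O(\omega^3),\qquad \Psi^m\circ\iota=\iota\circ\varphi_1 . \tag{3.2}$$

*Proof.* Extend $G$ to $\mathbb C^d$ by the formula $(1-\|\operatorname{Im}y\|)_+G(\operatorname{Re}y)$. The map $\varphi_{1/m}-I$ is supported in a fixed ball, and its supremum norm and Lipschitz constant are $O(1/m)$. For $(\zeta,z')\in\mathbb C\times\mathbb C^d$ define
$$\Psi_0(\zeta,z')=\big(\zeta,\ \zeta\,\varphi_{1/m}(z'/\zeta)\big)\quad(\zeta\ne0),\qquad \Psi_0(0,z')=(0,z').$$
This map commutes with complex scalars. Moreover $u=\Psi_0-I$ vanishes outside a fixed cone $\|z'\|\le C|\zeta|$, so $\operatorname{Lip}(u)=O(1/m)$.

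For $z\ne0$ let $\beta(z)=\|z\|/\|\Psi_0z\|$. The identity
$$\beta(z)^{-2}=1+\frac{2\langle z,u(z)\rangle+\|u(z)\|^2}{\|z\|^2}$$
shows that $\beta-1=O(1/m)$, with local Lipschitz constant $O(1/(m\|z\|))$. Therefore $\Psi=e^{\mathrm i\omega}\beta\Psi_0$, with $\Psi(0)=0$, has the first two properties in (3.2). It is bijective, being a small Lipschitz perturbation of a rotation.

Finally, $\Psi$ commutes with complex scalars and $\Psi\iota(y)=e^{\mathrm i\omega}\iota(\varphi_{1/m}y)$. Since $e^{\mathrm im\omega}=1$, the third property follows. □

The rotation is what makes the displacement monotone. If $\Phi(0)=0$ and $\operatorname{Lip}(\Phi-e^{\mathrm i\omega}I)=O(\omega^3)$, then for small $\omega$,
$$I-\Phi\ \text{ is }\ \tfrac{\omega^2}{3}\text{-strongly monotone and }2\omega\text{-Lipschitz},\qquad \|z-\Phi z\|\ge\tfrac{\omega}{2}\|z\|. \tag{3.3}$$

**Lemma 3.6.** *Let $f_*\in\mathcal F_\kappa$ be strict, and suppose that the run of $T$ on $f_*$ from $0$ has linearly independent answers $g_1,\dots,g_k$ and coefficients $a_{nj}$. Let $\xi_0,\dots,\xi_k$ be orthonormal and orthogonal to the answers. Define recursively*
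$$\dot q_n=\xi_0+\sum_{j<n}a_{nj}\dot g_j,\qquad \dot g_j=\kappa\,\dot q_j+\sqrt{L^2-\kappa^2}\,\|\dot q_j\|\,\xi_j . \tag{3.4}$$
*Then $\Lambda_\kappa(T)\ge\|\dot q_{k+1}\|$.*

*Proof.* By continuity, it suffices to prove the assertion with the two constants in (3.4) replaced by $\kappa'>\kappa$ and $\ell>0$, where $\kappa'^2+\ell^2<L_1^2$ for some $L_1\in(0,L)$.

By induction, $\xi_0,\dot g_1,\dots,\dot g_{j-1}$ form a basis of $\operatorname{span}\{\xi_0,\dots,\xi_{j-1}\}$. Hence $\dot q_j\ne0$ and $\dot q_j\perp\xi_j$. Let $J_j$ be the quarter turn taking $\dot q_j/\|\dot q_j\|$ to $\xi_j$, extended by zero on the orthogonal complement of their plane. The operator $B_j=\kappa'I+\ell J_j$ is $\kappa'$-strongly monotone, has norm less than $L_1$, and sends $\dot q_j$ to $\dot g_j$.

Since the answers are independent, there is a linear map $W_0$ with $W_0g_j=\dot g_j$ that vanishes on their orthogonal complement. Its range is orthogonal to the answers. Thus the skew-adjoint operator $W=W_0-W_0^*$ also sends $g_j$ to $\dot g_j$. Put
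$$g_j(t)=e^{tW}g_j=g_j+t\dot g_j+O(t^2),$$
$$q_n(t)=t\xi_0+\sum_{j<n}a_{nj}g_j(t)=q_n+t\dot q_n+O(t^2).$$

As $\dot q_j\ne0$, a rank-one correction of norm $O(t)$ turns $B_j$ into a linear map $h_j$ with
$$h_j(q_j(t)-q_j)=g_j(t)-g_j .$$
For small $t>0$, these maps lie in $\mathcal F_\kappa$ and are $L_1$-Lipschitz. The radius $\rho$ in Lemma 3.4 does not depend on $t$. For small $t$, that lemma therefore gives $f\in\mathcal F_\kappa$ with $f(q_j)=g_j$ and $f(q_j(t))=g_j(t)$ for all $j\le k$.

The two families of answers have the same Gram matrix. By induction along the run, $T_f(0)=q_{k+1}$ and $T_f(t\xi_0)=q_{k+1}(t)$. Hence $\Lambda_\kappa(T)\ge\|\dot q_{k+1}\|-O(t)$, and we let $t\to0$. □

**Theorem 3.7.** *Let Assumption 3.1 hold, with $T$ Fejér. Let $G$ be a compactly supported Lipschitz vector field on $\mathbb R^d$, with flow $\varphi_t$. There exist an operator $f\in\mathcal F_0$ with exactly one zero, a projection $S$ onto an affine subspace not containing that zero, an integer $m\ge1$, and a bounded, injective, locally bi-Lipschitz map $\mathcal J:\mathbb R^d\to\mathcal H$ such that*
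$$\mathcal M^m\circ\mathcal J=\mathcal J\circ\varphi_1 . \tag{3.5}$$
*Every sequence generated by Algorithm 3.2 from a point of $\mathcal J(\mathbb R^d)$ is bounded and does not converge weakly.*

*Proof.* **Step 1: a run with a negative output coefficient.** Apply Lemma 3.3 with $E_0=\mathbb Re_1$, $\eta=L/8$ and
$$f_0(x)=\tfrac L2\big[(\tanh x^1-1)e_1+(x-x^1e_1)\big].$$
Every answer satisfies $g_i^1<0$. Choose $R>0$ so that $B(0,R)$ contains the queries and the support of $f_*-f_0$. Add $\frac L4(x^1-R)_+e_1$ to $f_*$, keeping the name $f_*$. The operator remains strict and the run is unchanged. It now has a zero $p=p^1e_1$ with $p^1>R$.

Let $\Delta=\sum_ib_ig_i$ be the output. The Fejér property gives $\Delta\ne0$ and $\|\Delta-p\|\le\|p\|$, so $\Delta^1>0$. Consequently $b:=-b_j>0$ for some $j$, which we fix.

Write $\nu e$, with $\nu>0$ and $\|e\|=1$, for the component of $g_j$ orthogonal to the other answers. Identify $V=\mathbb C^{d+1}$ with a subspace orthogonal to $e_1$ and to all answers. Let $S$ be the projection onto $c+V$, where $c=-\tau_1\Delta/\tau_2$. Since $c^1\le0$, we have $p\notin F(S)$.

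Take $\rho$ from Lemma 3.4, with $L_1=L/2$ and with balls whose closures miss $p$. All these objects are fixed before $\omega$ is chosen.

**Step 2: the operator.** Take $\Psi$ from Lemma 3.5, with $\omega$ small. For $z\in V$ define
$$w(z)=\frac{z-\Psi z}{(1-\tau_0)b},\qquad \chi(z)=\sqrt{\nu^2-\|w(P_\rho z)\|^2}-\nu,$$
$$s(z)=-\tau_1b\sum_{i\ge1}(1-\tau_2)^{i-1}\chi(\Psi^{-i}z).$$
By (3.3), the supremum norm and Lipschitz constant of $\chi$ are $O(\omega^2)$. The same holds for $s$, because $\operatorname{Lip}(\Psi^{-1})=1+O(\omega^3)$ and $\tau_2>0$. Moreover,
$$s(\Psi z)=(1-\tau_2)s(z)-\tau_1b\,\chi(z). \tag{3.6}$$

Put $h_i=0$ for $i\ne j$. Writing $z=P_Vx$ and $t=\langle x,e\rangle$, put
$$h_j(x)=w(z)+\big[\chi(z)+\omega(t-s(z))\big]e .$$
Then $h_j(0)=0$ and $\operatorname{Lip}(h_j)=O(\omega)$. By (3.3),
$$\langle h_j(x)-h_j(x'),x-x'\rangle\ge\frac{\omega^2}{3b}\|z-z'\|^2+\omega|t-t'|^2-O(\omega^2)\|z-z'\|\,|t-t'| .$$
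The right side is nonnegative for small $\omega$, since $\omega^4=o(\omega^3)$. Let $f\in\mathcal F_0$ be given by Lemma 3.4. It is strongly monotone near its zero $p$, so by Lemma 2.4 it has no other zero.

**Step 3: the dynamics.** Run $T$ on $f$ from $x=\mathcal E(z):=z+s(z)e$, where $z\in V$ and $\|z\|=\rho/2$. Put $D=w(z)+\chi(z)e$. Both $e$ and $w(z)$ are orthogonal to every $g_i$ with $i\ne j$, and $\|\nu e+D\|=\nu$. Replacing $g_j$ by $g_j+D$ therefore preserves the Gram matrix.

We claim that the answers in the new run are $g_j+D$ and $g_i$ for $i\ne j$. If this holds before step $i$, the coefficients are the old ones. The $i$th query is then $q_i+x$ for $i\le j$, and $q_i+x+a_{ij}D$ for $i>j$. As $D=O(\omega)$, this query is within $\rho$ of $q_i$. Now (3.1) gives the claimed answer, and the claim follows by induction.

Thus $T_f(x)=x+\Delta-bD$. Since $Sy=c+P_Vy$, the choice of $c$ and (3.6) give
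$$\mathcal M(x)=z-(1-\tau_0)b\,w(z)+\big[(1-\tau_2)s(z)-\tau_1b\chi(z)\big]e=\mathcal E(\Psi z).$$
By (3.2), the map $\mathcal J(y)=\mathcal E(\frac\rho2\iota(y))$ satisfies (3.5), and the orbits starting in its image are bounded. By (3.3), their projections onto the finite-dimensional space $V$ move by at least $\omega\rho/4$ at each step. So they do not converge weakly. □

Every smooth flow on a compact manifold extends to a flow of the kind allowed in Theorem 3.7. The possible behaviour therefore includes horseshoes and positive topological entropy. We now measure the underlying instability.

**Theorem 3.8.** *Let $\mathcal H$ be infinite-dimensional, and consider methods on $\mathcal F_0$ in the sense of Definition 2.2.*

(i) *Every Fejér method has $\Lambda_0(T)>1$, even if its number of evaluations is not uniformly bounded.*

(ii) *Let $0<\varepsilon\le1/10$ and $N\ge6/\varepsilon$. Let $\Lambda^*(N,\varepsilon)$ be the infimum of $\Lambda_0(T)$ over all $\varepsilon$-accurate methods with at most $N$ evaluations. Then*
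$$\frac{1}{2800\,N\varepsilon^2}\le\log\Lambda^*(N,\varepsilon)\le\frac{48}{N\varepsilon^2}. \tag{3.7}$$

*Proof.* Consider a run as in Lemma 3.6, with $\kappa=0$. By orthogonality,
$$\|\dot q_n\|^2=1+L^2\sum_{j<n}a_{nj}^2\|\dot q_j\|^2 .$$
For a chain $\pi=(j_1>\dots>j_l)$ in $\{1,\dots,k\}$, put $|\pi|=l$ and $a_\pi=b_{j_1}a_{j_1j_2}\cdots a_{j_{l-1}j_l}$. Expanding the recursion, we obtain
$$\Lambda_0(T)^2\ge1+\sum_{l\ge1}L^{2l}\sum_{|\pi|=l}a_\pi^2\ \ge\ 1+L^2\sum_jb_j^2 . \tag{3.8}$$
The run in Step 1 of Theorem 3.7 has some $b_j\ne0$. This proves (i).

For the lower bound in (ii), let $T$ be $\varepsilon$-accurate with at most $N$ evaluations. Put $u=1/(N\varepsilon^2)$.

**Case I: $u<700$.** Apply Lemma 3.3 with $E_0=\mathbb Re_1$ to
$$f_0(x)=4\varepsilon L\tanh\Big(\frac{x^1-1}{8\varepsilon}\Big)e_1+\frac L2(x-x^1e_1).$$
For small $\eta$, Lemma 2.4 gives a zero of $f_*$ of norm at most $2$. Hence the output $q$ satisfies $\|f_*(q)\|\le2\varepsilon L$. Looking at the first coordinate, we get
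$$|q^1-1|\le8\varepsilon\operatorname{artanh}\tfrac12\le\tfrac12 .$$
Since $|g_j^1|\le4\varepsilon L$ for all $j$, it follows that $\sum_j|b_j|\ge1/(8\varepsilon L)$. The Cauchy–Schwarz inequality and (3.8) give $\Lambda_0(T)^2\ge1+u/64$. By concavity of the logarithm, $\log\Lambda_0(T)\ge u/1400$.

**Case II: $u\ge700$.** Put $M=\lfloor u/700\rfloor$, $\ell=4M\varepsilon L$ and $E_0=\operatorname{span}\{e_1,\dots,e_M\}$. Let $Ue_i=e_{i+1}$ for $i<M$, and let $U$ vanish on $e_M$ and on $E_0^\perp$. Define
$$B=\ell(I-U),\qquad p=e_1+\dots+e_M,\qquad f_0(x)=B(x-p).$$
The operator $B$ is strongly monotone, and $\|B\|\le2\ell<L$ because $N\varepsilon\ge6$. Apply Lemma 3.3 with $\eta$ so small that $f_*$ has a zero of norm at most $2\sqrt M$. For the output $q$, a telescoping sum gives
$$\ell\,|q^M-1|=|\langle f_*(q),p\rangle|\le2M\varepsilon L=\ell/2 .$$
Thus $q^M\ge1/2$.

Put $R_l=\sum_{|\pi|=l}a_\pi$. Since $P_{E_0}g_j=B(P_{E_0}q_j-p)$, expanding (2.1) yields
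$$P_{E_0}q=-\sum_{l\ge1}R_lB^lp .$$
As $Bp=\ell e_1$, we have $|\langle B^lp,e_M\rangle|=\ell^l\binom{l-1}{M-1}$. This number vanishes for $l<M$ and is at most $\frac12(2\ell)^l$. Therefore
$$1\le\sum_{l=M}^{N}|R_l|(2\ell)^l .$$
There are at most $\binom Nl$ chains of length $l$. The Cauchy–Schwarz inequality and (3.8) now give
$$1\le\Lambda_0(T)^2\sum_{l=M}^{N}\binom Nl\Big(\frac{2\ell}{L}\Big)^{2l}.$$
For $l\ge M$ we have $\binom Nl\le(\mathrm eN/M)^l$. So the $l$th term is at most $(64\,\mathrm e\,NM\varepsilon^2)^l\le4^{-l}$, and the sum is at most $3^{-M}$. Hence $\log\Lambda_0(T)\ge M/2\ge u/2800$.

**The upper bound.** Use $K=\lfloor N/2\rfloor\ge N/3$ steps of (2.3), with $hL=2/(K\varepsilon)\le1$. This method makes at most $N$ evaluations, and it is $\varepsilon$-accurate by Lemma 2.5.

Let $\delta$ denote differences between two runs, and put $D_i=\max_{j\le i}\|\delta z_j\|$. Then
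$$\|\delta p_i\|\le D_i,\qquad\|\delta\bar z_i-\delta p_i\|\le hLD_i,\qquad\|h\,\delta f(\bar z_i)\|\le2hLD_i .$$
Since $\langle\delta f(\bar z_i),\delta\bar z_i\rangle\ge0$, we obtain
$$\|\delta z_{i+1}\|^2=\|\delta p_i-h\,\delta f(\bar z_i)\|^2\le(1+8h^2L^2)D_i^2 .$$
Consequently $\log\Lambda_0(T)\le4h^2L^2K=16/(K\varepsilon^2)\le48u$. □

For strongly monotone operators the optimum can be found exactly.

**Theorem 3.9.** *Let $\mathcal H$ be infinite-dimensional and $0<\kappa<L$. Every method on $\mathcal F_\kappa$ in the sense of Definition 2.2 with at most $N$ evaluations satisfies*
$$\Lambda_\kappa(T)\ge\Big(1-\frac{\kappa^2}{L^2}\Big)^{N/2}.$$
*Equality holds for $T_f=(I-\kappa L^{-2}f)^N$.*

*Proof.* Apply Lemma 3.3 to $f_0=\frac{\kappa+L}{2}I$, and use the vectors (3.4). Let $Y_j=\operatorname{span}\{\dot g_1,\dots,\dot g_j\}$, and let $r_j$ be the component of $\xi_0$ orthogonal to $Y_j$, with $r_0=\xi_0$.

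Since $\dot q_j\in\xi_0+Y_{j-1}$, we have $\|\dot q_j\|\ge\|r_{j-1}\|$. The component of $\dot g_j$ orthogonal to $Y_{j-1}$ is
$$\kappa r_{j-1}+\sqrt{L^2-\kappa^2}\,\|\dot q_j\|\xi_j,$$
and $\xi_j\perp r_{j-1}$. It follows that
$$\frac{\|r_j\|^2}{\|r_{j-1}\|^2}=1-\frac{\kappa^2\|r_{j-1}\|^2}{\kappa^2\|r_{j-1}\|^2+(L^2-\kappa^2)\|\dot q_j\|^2}\ge1-\frac{\kappa^2}{L^2}.$$
Lemma 3.6 gives $\Lambda_\kappa(T)\ge\|\dot q_{k+1}\|\ge\|r_k\|\ge(1-\kappa^2/L^2)^{N/2}$.

Conversely, expanding the square shows that $\operatorname{Lip}(I-\kappa L^{-2}f)^2\le1-\kappa^2/L^2$ for every $f\in\mathcal F_\kappa$. □

Halving the distance to the solution takes only order $L/\kappa$ evaluations [3]. By Theorem 3.9, halving the distance between every pair of starting points takes order $(L/\kappa)^2$ evaluations for methods of our class.

## 4. Application

### 4.1. Application to the inertial proximal and contraction method

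Algorithm (1.3) contains inertia and the factors $1-\alpha_n$, so it is not an instance of Algorithm 3.2. Because the step (2.2) is smooth, the construction can be made to withstand these terms, and it works in finite dimensions.

**Theorem 4.1.** *Fix $\mu\in(0,1/L)$, $\gamma\in(0,2)$, $\sigma,\lambda\in(0,1)$ and $\delta>0$. Let $G$, $\varphi_t$, $V$ and $\iota$ be as in Lemma 3.5, and let $\mathcal H=\mathbb Re\oplus V$, where $e$ is a unit vector. There exist $f\in\mathcal F_0$ with exactly one zero, a projection $S$ onto a hyperplane at distance $\delta$ from that zero, and an integer $m\ge1$ with the following properties. For every sequence $\alpha_n\to0$ in $(0,1)$, the iterates (1.3) with $\mathcal A=0$ satisfy:*

(i) *If $\theta_n=0$ for all $n$ and $x_1=\iota(y)$, then $\|P_Vx_{mn+1}-\iota(\varphi_n(y))\|\to0$.*

(ii) *There are a nonempty open set $\mathcal U$ and a number $c_*>0$, the latter depending on the example and on $\{\alpha_n\}$, with this property. If $x_1\in\mathcal U$ and $0\le\theta_n\|x_n-x_{n-1}\|\le c_*$ for all $n$, then $\{x_n\}$ is bounded and $\liminf_n\|x_{n+1}-x_n\|>0$.*

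*Proof.* If $S$ is an affine projection, the last line of (1.3) reads
$$x_{n+1}=(1-\tau)y_n+\tau Sy_n,\qquad\tau=\frac{\sigma\lambda}{1+\lambda}.$$
Let $f_*(x)=\frac L2(x+\delta'e)$, where $\delta'>0$. The run of (2.2) from $0$ has
$$q_1=0,\qquad g_1=\tfrac L2\delta'e,\qquad q_2=-\mu g_1,\qquad g_2=(1-\tfrac{\mu L}2)g_1 .$$
Put $b=\gamma\mu/(1-\mu L/2)$ and $c=(1-\tau)b\|g_2\|/\tau$, and let $S$ be the projection onto $ce+V$. Choose $\delta'$ so that $\delta'+c=\delta$. Take $\rho$ from Lemma 3.4, with $L_1=L/2$ and with balls whose closures miss $-\delta'e$.

With $\Psi$ from Lemma 3.5 and $\omega$ small, set
$$\Phi(z)=\big(1+\omega^3(1-\min\{\|z\|,3\})\big)\Psi(z),\qquad w_0=(I-\Phi)/b .$$
The map $\Phi$ satisfies (3.3). Near $0$, the map $v\mapsto v/(1+\|v\|^2/\|g_2\|^2)$ on $V$ has an inverse $I+Q$, where $Q$ has Lipschitz constant $O(t^2)$ on the ball of radius $t$. Put $w=w_0+Q\circ w_0\circ P_3$. The second term is $O(\omega^3)$-Lipschitz, so $w$ is monotone and $O(\omega)$-Lipschitz. Also $w(0)=0$, and
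$$\frac{b\,w(z)}{1+\|w(z)\|^2/\|g_2\|^2}=z-\Phi(z)\qquad(\|z\|\le3). \tag{4.1}$$

Let $\eta=\min\{1,\rho/6\}$ and $D(se+z)=se+\eta z$. For small $\omega$, Lemma 3.4 applies with $h_1=0$ and $h_2(se+z)=\eta^{-1}w(z/\eta)$. Call the resulting operator $\tilde f$, and put $f=D\circ\tilde f\circ D$. Then $f\in\mathcal F_0$, and its only zero is $-\delta'e$. On the cylinder
$$Z=\{se+z:|s|\le\rho/2,\ \|z\|\le3\}$$
we have $f(x)=g_1$ and $f(x+q_2)=g_2+w(z)$. By (2.2) and (4.1), whenever $\nu_n=se+z\in Z$,
$$x_{n+1}=(1-\tau)\big(s+O(\omega^2)\big)e+\Phi(z). \tag{4.2}$$

On $Z$ we have $\|\Phi(z)\|=\psi(\|z\|)$, where $\psi(t)=t(1+\omega^3(1-t))$ is increasing on $[0,3]$. Fix $\omega$ so small that (4.2) maps $Z$ into the smaller cylinder
$$Z'=\{se+z:|s|\le(1-\tau/2)\rho/2,\ \|z\|\le\psi(3)\}.$$
Multiplication by $1-\alpha_n$ maps $Z$ into itself. Write $z_n=P_Vx_n$ and $t_n=\|z_n\|$.

(i) By homogeneity of $\Psi$,
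$$z_{n+1}=t_{n+1}\Psi^n\iota(y),\qquad t_{n+1}=\psi((1-\alpha_n)t_n),\qquad 0<t_n\le1 .$$
Fix $a\in(0,1)$. For large $n$, the inequality $t_n\le a$ implies $t_{n+1}\ge(1+\frac12\omega^3(1-a))t_n$. As $\psi$ is increasing, $t_n\ge a$ then implies $t_{n+1}\ge a$. Hence $t_n\to1$, and (3.2) gives (i).

(ii) Let $\mathcal U$ consist of the interior points of $Z'$ with $\|z\|>1/2$. If $c_*$ is less than the distance from $Z'$ to the complement of $Z$, then all $\nu_n$ lie in $Z$ and all $x_n$, $n\ge1$, lie in $Z'$.

Choose $n_0$ so that $(1-\alpha_n)(1+\omega^3/2)\ge1+\omega^3/4$ for $n\ge n_0$, and put $a=\frac14\prod_{n<n_0}(1-\alpha_n)$. Since $\psi(t)\ge\min\{t,1\}$, we have $t_n\ge a$ for $n\le n_0$, provided that $n_0c_*\le a$. For $n\ge n_0$ and small $c_*$, the inequality $t_n\ge a$ gives
$$t_{n+1}\ge\psi\big((1-\alpha_n)(a-c_*)\big)\ge(1+\omega^3/4)(a-c_*)\ge a .$$
Finally, (3.3) and $\operatorname{Lip}(\Phi)\le2$ give
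$$\|z_{n+1}-z_n\|\ge\omega a/2-2(c_*+3\alpha_n).$$
The right side has a positive limit if $c_*<\omega a/4$. □

**Remark 4.2.** Our results compare with earlier work as follows.

(i) The theorems of [1, 13, 20] assume $\Gamma\ne\emptyset$. Theorems 3.7 and 4.1 show that solvability of each problem separately is no substitute. The negative conclusion concerns alternation. It does not affect algorithms that solve a single inclusion such as $0\in(\mathcal A+f+I-S)z$. Showing that a structured class contains arbitrary dynamics follows the model of Smale [15].

(ii) Gorbunov, Loizou and Gidel [8] showed that the extragradient direction need not be cocoercive. Attia and Koren [2] found exponential instability of Nesterov's method for convex minimization. Those results concern particular algorithms. Prescribing Jacobians independently at the stages of a method is a device from the stability theory of Runge–Kutta schemes [6]. Lemmas 3.3 and 3.6 make this device available for arbitrary adaptive coefficients.

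(iii) The recursion in the proof of Theorem 3.9 is close to the one used in [9] for gradient descent under a restricted secant inequality. Here it is realized between two runs on one globally strongly monotone operator. The shift in Case II of Theorem 3.8 is a standard hard instance (compare [14]), and the algorithm used for the upper bound is due to Lee and Kim [12].

(iv) The two starting points in Lemma 3.6 may be extremely close. There is thus no conflict with [21], where stability against perturbations of a prescribed size is obtained by solving inner problems to an accuracy tied to that size. Theorem 3.8 gives the cost of stability at all scales at once.

## 5. Conclusion

Without a common solution, alternating a coordinate-free Fejér step with an affine projection can reproduce any compactly supported Lipschitz flow, whichever step is used. No such step is nonexpansive on all monotone Lipschitz operators in infinite dimensions. Within this class of methods, the least sensitivity is determined up to constants in the exponent for monotone operators, and exactly for strongly monotone ones. Randomized methods and methods that use a preferred coordinate system are not covered, and we do not know whether the bounds extend to them.
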